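\documentclass[10pt]{amsart}

\usepackage{amsthm,amsmath,amsfonts}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\var}{var}

\begin{document}

\title[Consistency of the pathwise LSE]{A short proof of strong consistency of the pathwise least-squares estimator for linear SPDEs with fractional noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
K\v r\'\i\v z and \v Snup\'arkov\'a introduced a pathwise least-squares estimator for the drift of a diagonalizable equation with additive fractional noise. They showed that it inherits strong consistency from the estimator based on Skorokhod integrals, and that the ratio of the two errors tends to $2H$. We prove this theorem for all $H\in(0,1)$ using Minkowski's inequality, Kolmogorov's strong law and two monotonicity properties of one explicit integral. A short covariance calculation then gives the consistency of the Skorokhod estimator itself and its speed of convergence. It also shows that the theorem holds without power growth of the eigenvalues.
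\end{abstract}

\maketitle

\section{Introduction}

For equations driven by a fractional Brownian motion (fBm), the least-squares estimator (LSE) of the drift involves a Skorokhod integral, see \cite{HNZ}. This \emph{theoretical LSE} cannot be evaluated from an observed path, because the difference between the Skorokhod and the Stratonovich integral depends on the unknown parameter. K\v r\'\i\v z and \v Snup\'arkov\'a \cite{KS} turned this dependence into a fixed-point equation, whose solution is the \emph{pathwise LSE}. Their setting is a linear SPDE of which the first $N$ Fourier modes are observed on a fixed time interval. Related computable estimators for copies of a scalar equation were later studied in \cite{Marie} and \cite{ACM}.

The main result of \cite{KS} is its Theorem 5.3 (we use the numbering of the arXiv version). Under conditions on the eigenvalues, it says that strong consistency as $N\to\infty$ passes from the theoretical to the pathwise LSE, and that the ratio of their errors tends to $2H$. The only proof we know is the original one, which has two parts. The first is a law of large numbers for the denominator of the estimator. It uses the ergodic fractional Ornstein--Uhlenbeck process, the variance asymptotics of \cite[Lemma 17]{HNZ} in three regimes of $H$, and hypercontractivity on the second Wiener chaos. The second part finds the limiting derivative of the fixed-point map. It splits this derivative into four factors and distinguishes cases according to the relative growth of the two drift operators.

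We shorten both parts with the help of the function
\begin{equation}\label{g}
g(\mu)=H\int_0^T \e^{-\mu s}s^{2H-1}(T-s)\dd s,\qquad \mu\ge0 .
\end{equation}
The correction $\Delta(\mu)$ between the two stochastic integrals equals $\mu g(\mu)$ up to a negligible term, and its derivative is exactly $(1-2H)g(\mu)$. The first fact gives the mean of the denominator. A crude moment bound then suffices for the law of large numbers, and no decay of correlations in time is needed. The second fact controls the fixed-point map. Since $g(\mu)$ decreases while $\mu^{2H}g(\mu)$ increases, the slope of this map at any point is comparable to its slope at the true parameter, with explicit bounds that depend neither on $N$ nor on the eigenvalues. The mean value theorem finishes the proof.

The whole argument consists of Lemmas \ref{L:Delta}, \ref{L:moments} and \ref{L:ratio}, Proposition \ref{P:LLN} and Theorem \ref{T:main}. To leave no work hidden in the hypothesis, we also prove the consistency of the theoretical LSE. Here we correct the sufficient condition of \cite[Theorem 5.2(ii)]{KS}, which is too weak when $H>1/2$. This does not affect the main theorem of that paper.

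Several ingredients are borrowed. The estimators, the formulas for $\Delta$ and $\Delta'$ (in another form) and the use of the mean value theorem come from \cite{KS}. Kolmogorov's law was applied across Fourier modes in \cite{CLP} for the maximum likelihood estimator and in \cite{Kriz} for a minimum-contrast estimator. Our treatment of the theoretical LSE follows \cite[Theorem 3.1]{CLP} in its telescoping and necessity arguments, and \cite[Section 3.3]{Kriz} in computing variances from the stationary covariance.

Sections \ref{S:setup} and \ref{S:est} describe the model and the estimators, and Section \ref{S:exist} shows that the pathwise LSE is well defined. Consistency is proved in Section \ref{S:cons}, and Section \ref{S:concl} concludes. The Appendix contains the covariance calculation, which the main theorem does not use.

\section{Problem setup}\label{S:setup}

\subsection{The model}
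Let $B^H$ be a cylindrical fBm with known Hurst index $H\in(0,1)$ on a separable Hilbert space, and let
\[
\mathrm{d}X(t)=(\lambda A+B)X(t)\dd t+\mathrm{d}B^H(t),\qquad X(0)=0,
\]
with $\lambda>0$. The zero initial condition is the one assumed in the consistency results of \cite{KS}. Suppose that $Ae_k=-\alpha_ke_k$ and $Be_k=-\beta_ke_k$ in an orthonormal basis $\{e_k\}$, where $\alpha_k,\beta_k\ge0$ and
\[
\mu_k:=\lambda\alpha_k+\beta_k\longrightarrow\infty .
\]
Modes with $\alpha_k=0$ enter neither estimator, so we discard them and assume $\alpha_k>0$. The Fourier modes solve $\mathrm{d}x_k=-\mu_kx_k\dd t+\mathrm{d}B_k^H$ with independent standard fBms $B_k^H$. They are therefore independent, and variation of constants gives
\begin{equation}\label{OU}
x_k(t)=\int_0^\infty \mu_k\e^{-\mu_ks}\Big(B^H_k(t)-B^H_k\big((t-s)^+\big)\Big)\dd s .
\end{equation}

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. The letter $c$ denotes positive constants independent of $k$, $N$ and $t$. The symbol $\asymp$ means that the ratio of the two sides stays between two positive constants for large values of the argument.

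\subsection{Statistical problem}
The parameter $\lambda$ is estimated from the paths of $x_1,\dots,x_N$ on $[0,T]$, with $T$ fixed and $N\to\infty$. Put
\[
w_k=\frac{\alpha_k^2}{\mu_k^{2H}},\qquad S_N=\sum_{k=1}^Nw_k .
\]
We shall use the divergence condition
\begin{equation}\label{div}
S_N\longrightarrow\infty
\end{equation}
and the power growth condition
\begin{equation}\label{power}
\alpha_k\asymp k^{M_1},\quad \mu_k\asymp k^{M}\qquad\text{for some } M>0,\ 0\le M_1\le M .
\end{equation}
Under \eqref{power} we have $w_k\asymp k^{2M_1-2HM}$. Hence \eqref{div} is then equivalent to $2M_1+1\ge2HM$, and
\begin{equation}\label{kw}
S_k\ge\sum_{k/2\le j\le k}w_j\ge c\,k\,w_k .
\end{equation}

\begin{Remark}\label{R:hyp}
Both conditions follow from the hypotheses of \cite[Theorem 5.3]{KS}. Condition \eqref{div} is their assumption $\sum_k\alpha_k^2(\alpha_k+\beta_k)^{-2H}=\infty$. Their eigenvalues $\alpha_k$ and $\beta_k$ are of order $k^{2m_1/d}$ and $k^{2m_2/d}$, which gives \eqref{power} with $M_1=2m_1/d$ and $M=2\max(m_1,m_2)/d$. If $B=0$, then $M=M_1$.
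\end{Remark}

\section{Derivation of the estimator}\label{S:est}

\subsection{Theoretical LSE}
Formal minimization of $\sum_{k\le N}\int_0^T(\dot x_k+\mu_kx_k)^2\dd t$ over the parameter leads to
\begin{equation}\label{theor}
\hat\lambda_N=\lambda-\frac{C_N}{D_N},\quad 
C_N=\sum_{k=1}^N\alpha_k\int_0^Tx_k\dd B_k^H,\quad 
D_N=\sum_{k=1}^N\alpha_k^2\int_0^Tx_k^2\dd t,
\end{equation}
with Skorokhod integrals in $C_N$. From stochastic calculus we take only the identity on which the definition of the pathwise LSE rests. It says that the Skorokhod integral is the centered Stratonovich integral \cite[(3.9)]{HNZ}:
\begin{equation}\label{J}
\int_0^Tx_k\dd B_k^H=J_k-\E J_k,\qquad J_k:=\tfrac12x_k^2(T)+\mu_k\int_0^Tx_k^2\dd t .
\end{equation}

\begin{Remark}\label{R:atoms}
Both $J_1$ and $\int_0^Tx_1^2\dd t$ are squared norms of non-zero centered Gaussian vectors in a Hilbert space. They are thus weighted sums of independent $\chi^2_1$ variables and have no atoms. By independence, $C_N$ and $D_N$ have no atoms either. In particular, almost surely $D_N>0$ and $\hat\lambda_N\ne\lambda$ for all $N$.
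\end{Remark}

\subsection{Robust pathwise LSE}
The function $g$ in \eqref{g} is positive and decreases strictly to $0$. On the other hand, the substitution $u=\mu s$ shows that
\begin{equation}\label{gup}
\mu^{2H}g(\mu)=H\int_0^\infty\e^{-u}u^{2H-1}\Big(T-\frac u\mu\Big)^{+}\dd u\ \nearrow\ \kappa:=TH\Gamma(2H)
\end{equation}
as $\mu\nearrow\infty$. Define
\begin{equation}\label{Delta}
\Delta(\mu)=\mu g(\mu)+H\int_0^T\e^{-\mu s}s^{2H-1}\dd s .
\end{equation}
This is the function in \cite[(10)]{KS}, because integration by parts turns the last term into $\frac12T^{2H}\e^{-\mu T}+\frac\mu2\int_0^T\e^{-\mu s}s^{2H}\dd s$. The next two identities are known, and we include a direct proof.

\begin{Lemma}\label{L:Delta}
We have $\E J_k=\Delta(\mu_k)$ and $\Delta'=(1-2H)g$.
\end{Lemma}

\begin{proof}
Drop the index $k$. Since $(B^H-x)'=\mu x$, we have $\frac12(B^H-x)^2(T)=\mu\int_0^T(B^H-x)x\dd t$, that is,
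\[
J=B^H(T)x(T)+\mu\int_0^TB^Hx\dd t-\tfrac12B^H(T)^2 .
\]
For $0\le u\le t$, the covariance of $B^H(t)$ and $B^H(t)-B^H(t-u)$ equals $H\int_0^u\big(r^{2H-1}+(t-r)^{2H-1}\big)\dd r$. So \eqref{OU} and Fubini's theorem give $\E B^H(t)x(t)=a(t)+b(t)$, where
\[
a(t)=H\int_0^t\e^{-\mu s}s^{2H-1}\dd s,\qquad b(t)=H\int_0^t\e^{-\mu(t-s)}s^{2H-1}\dd s .
\]
From $b'+\mu b=Ht^{2H-1}$ we get $b(T)+\mu\int_0^Tb\dd t=\frac12T^{2H}$. Hence $\E J=a(T)+\mu\int_0^Ta\dd t=\Delta(\mu)$.

Next, $\partial_\mu\big[\e^{-\mu s}(1+\mu(T-s))\big]=\partial_s\big[\e^{-\mu s}s(T-s)\big]$. Integrating by parts, with vanishing boundary terms,
\[
\Delta'(\mu)=H\int_0^Ts^{2H-1}\,\partial_s\big[\e^{-\mu s}s(T-s)\big]\dd s=(1-2H)g(\mu).\qedhere
\]
\end{proof}

The estimating equation of \cite{KS} is $\Lambda=R_N(\Lambda)$, where
\[
R_N(\Lambda)=\frac1{D_N}\sum_{k=1}^N\alpha_k\Big(\Delta(\alpha_k\Lambda+\beta_k)-\tfrac12x_k^2(T)-\beta_k\int_0^Tx_k^2\dd t\Big),\qquad\Lambda\ge0,
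\]
is computable from the data. Set
\[
F_N(\Lambda)=\Lambda-R_N(\Lambda),\qquad G_N(\Lambda)=\sum_{k=1}^N\alpha_k^2\,g(\alpha_k\Lambda+\beta_k).
\]
By \eqref{theor}, \eqref{J} and Lemma \ref{L:Delta},
\begin{equation}\label{F}
F_N(\lambda)=\lambda-\hat\lambda_N,\qquad F_N'(\Lambda)=1-(1-2H)\frac{G_N(\Lambda)}{D_N}.
\end{equation}

\section{Existence and uniqueness of pathwise LSE}\label{S:exist}

Formula \eqref{F} yields \cite[Theorem 4.1]{KS} at once.

\begin{Theorem}
The function $F_N$ has at most two positive zeros. It has exactly one if $R_N(0)>0$, and none if $R_N(0)\le0$ and $H\ge1/2$.
\end{Theorem}

\begin{proof}
The function $G_N$ decreases strictly to $0$. Thus $F_N$ tends to $\infty$, is strictly increasing if $H\ge1/2$, and is strictly convex if $H<1/2$. Finally, $F_N(0)=-R_N(0)$.
\end{proof}

The \emph{pathwise LSE} $\tilde\lambda_N$ is the largest positive zero of $F_N$, or $0$ if there is none. This agrees with the definition in \cite[(17)]{KS}.

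\section{Strong consistency}\label{S:cons}

We use Kolmogorov's strong law in the following form \cite[Chapter IV, \S3]{Shiryaev}. If $Y_k$ are independent and square integrable and $0<S_N\nearrow\infty$, then
\begin{equation}\label{SLLN}
\sum_{k=1}^\infty\frac{\var Y_k}{S_k^2}<\infty\quad\Longrightarrow\quad\frac1{S_N}\sum_{k=1}^N(Y_k-\E Y_k)\to0\quad\text{a.s.}
\end{equation}

\subsection{Strong consistency of theoretical LSE}
We begin with the denominator, which the two estimators share. Write
\[
D_N=\sum_{k=1}^Nw_k\xi_k,\qquad \xi_k=\mu_k^{2H}\int_0^Tx_k^2\dd t .
\]

\begin{Lemma}\label{L:moments}
We have $\sup_k\|\xi_k\|_2<\infty$ and $\E\xi_k\to\kappa$.
\end{Lemma}

\begin{proof}
Minkowski's inequality applied to \eqref{OU} gives
\[
\|x_k(t)\|_4\le c\int_0^\infty\mu_k\e^{-\mu_ks}s^H\dd s\le c\,\mu_k^{-H}.
\]
Hence $\|\xi_k\|_2\le\mu_k^{2H}\int_0^T\|x_k(t)\|_4^2\dd t\le c$. Both $\E x_k^2(T)$ and the last term of \eqref{Delta} at $\mu=\mu_k$ are $O(\mu_k^{-2H})$. Multiplying $\E J_k=\Delta(\mu_k)$ by $\mu_k^{2H-1}$ therefore gives $\E\xi_k=\mu_k^{2H}g(\mu_k)+O(1/\mu_k)$, which tends to $\kappa$ by \eqref{gup}.
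\end{proof}

\begin{Proposition}\label{P:LLN}
Assume \eqref{div} and \eqref{power}. Then $G_N(\lambda)/S_N\to\kappa$, and $D_N/S_N\to\kappa$ almost surely.
\end{Proposition}

\begin{proof}
The ratios $G_N(\lambda)/S_N$ and $\E D_N/S_N$ are averages, with weights $w_k$, of the sequences $\mu_k^{2H}g(\mu_k)$ and $\E\xi_k$. Both sequences tend to $\kappa$, and by \eqref{div} so do the averages. By Lemma \ref{L:moments} and \eqref{kw} we have $\var(w_k\xi_k)/S_k^2\le c/k^2$, so \eqref{SLLN} applies.
\end{proof}

This is all the probability that the main theorem needs, and the reader may go directly to Section \ref{S:path}. The rest of this subsection verifies its hypothesis on $\hat\lambda_N$. Let
\[
q(\tau)=\begin{cases}\tau,&H<3/4,\\ \tau\log(2+\tau),&H=3/4,\\ \tau^{4H-2},&H>3/4.\end{cases}
\]

\begin{Proposition}\label{P:var}
We have $\var J_k\asymp\mu_k^{-4H}q(\mu_k)$ and $\var\xi_k\asymp\mu_k^{-2}q(\mu_k)$.
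\end{Proposition}

\begin{proof}
Let $W$ be a two-sided standard fBm. The Gaussian process
\begin{equation}\label{y}
y(t)=\int_0^\infty\e^{-s}\big(W(t)-W(t-s)\big)\dd s
\end{equation}
is centered and stationary. With $\rho(t)=\E y(t)y(0)$, the variance
\[
\var\int_0^\tau y^2\dd t=4\int_0^\tau(\tau-t)\rho^2(t)\dd t
\]
lies between $2\tau\int_0^{\tau/2}\rho^2\dd t$ and $4\tau\int_0^\tau\rho^2\dd t$. By Lemma \ref{L:cov} it is $\asymp q(\tau)$.

Put $z(t)=y(t)-\e^{-t}y(0)=W(t)-\int_0^t\e^{-s}W(t-s)\dd s$. By \eqref{OU} and self-similarity, $x_k$ has the law of $\mu_k^{-H}z(\mu_k\,\cdot)$. Hence, for $\tau=\mu_kT$,
\[
\mu_k\xi_k\overset{d}{=}\int_0^\tau z^2\dd t,\qquad \mu_k^{2H}J_k\overset{d}{=}\tfrac12z^2(\tau)+\int_0^\tau z^2\dd t .
\]
We have $\|z(t)\|_4\le c$ and, by the Cauchy--Schwarz inequality, $\|z^2(t)-y^2(t)\|_2\le c\,\e^{-t}$. So both right-hand sides differ from $\int_0^\tau y^2\dd t$ by $O(1)$ in $L^2(\Omega)$. Since $q(\mu_kT)\asymp q(\mu_k)\to\infty$, both have variance $\asymp q(\mu_k)$.
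\end{proof}

\begin{Theorem}\label{T:theor}
\textup{(i)} Assume \eqref{power} with
\begin{equation}\label{order}
2M_1+1>M\ \text{ if } H<\tfrac12,\qquad 2M_1+1\ge2HM\ \text{ if } H\ge\tfrac12 .
\end{equation}
Then \eqref{div} holds and $\hat\lambda_N\to\lambda$ almost surely.

\textup{(ii)} If \eqref{div} fails, then $\hat\lambda_N$ does not converge to $\lambda$, even in probability.
\end{Theorem}

\begin{proof}
(i) In both cases $2M_1+1\ge2HM$, which is \eqref{div}. By \eqref{theor}, Proposition \ref{P:LLN} and \eqref{SLLN}, it suffices to show that $v_k=\var(\alpha_kJ_k)/S_k^2$ is summable. If $H\ge1/2$, then $q(\mu_k)\le c\,\mu_k^{2H}$, and Proposition \ref{P:var} gives
\[
v_k\le c\,\frac{w_k}{S_k^2}\le c\Big(\frac1{S_{k-1}}-\frac1{S_k}\Big),\qquad k\ge2 .
\]
If $H<1/2$, the same proposition and \eqref{kw} give
\[
v_k\le c\,\frac{w_k^2}{S_k^2}\,\frac{\mu_k}{\alpha_k^2}\le c\,k^{M-2M_1-2},
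\]
which is summable by \eqref{order}.

(ii) By Lemma \ref{L:moments}, $\E D_N$ is bounded, so the increasing sequence $D_N$ has an almost surely finite limit. Consistency would force $C_N=(\lambda-\hat\lambda_N)D_N\to0$ in probability. But $|\E\e^{iC_N}|\le|\E\e^{iC_1}|<1$ by independence and Remark \ref{R:atoms}.
\end{proof}

\begin{Remark}
Condition \eqref{order} always holds when $M=M_1$. So part (i) contains Theorems 5.1 and 5.2(i) of \cite{KS}. It also contains every case of their Theorem 5.2(ii) in which \eqref{div} holds, and this includes all cases with $H\le1/2$. By part (ii), that statement fails in the remaining cases. For example, $\alpha_k=k^2$, $\beta_k=k^4$ and $H=0.7$ satisfy its hypothesis $m_1>m_2/2-d/4$ with $d=m_1=1$ and $m_2=2$, yet $w_k\asymp k^{-8/5}$ is summable.
\end{Remark}

\begin{Remark}
Under \eqref{div} and \eqref{power} we have $\lambda-\hat\lambda_N=(\kappa^{-1}+o(1))\,C_N/S_N$ almost surely, and Proposition \ref{P:var} gives
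\[
\var\frac{C_N}{S_N}\asymp\frac1{S_N^2}\sum_{k=1}^N\frac{\alpha_k^2\,q(\mu_k)}{\mu_k^{4H}} .
\]
When this sum and $S_N$ both grow at least like a positive power of $N$, the right-hand side is $\asymp N^{-2M_1-1}q(N^M)$. These are the speeds of convergence in \cite[(28), (29)]{KS}.
\end{Remark}

\subsection{Strong consistency of pathwise LSE}\label{S:path}
The following bound is deterministic and holds for arbitrary eigenvalues.

\begin{Lemma}\label{L:ratio}
For all $N$ and $\Lambda>0$, the ratio $\theta_N(\Lambda):=G_N(\Lambda)/G_N(\lambda)$ lies between $1$ and $(\lambda/\Lambda)^{2H}$.
\end{Lemma}

\begin{proof}
Let $\nu_k=\alpha_k\Lambda+\beta_k$. Since $g(\mu)$ decreases and $\mu^{2H}g(\mu)$ increases, for $\Lambda\le\lambda$ we have
\[
g(\mu_k)\le g(\nu_k)\le\Big(\frac{\mu_k}{\nu_k}\Big)^{2H}g(\mu_k)\le\Big(\frac\lambda\Lambda\Big)^{2H}g(\mu_k).
\]
For $\Lambda\ge\lambda$ all three inequalities are reversed. Multiply by $\alpha_k^2$ and sum over $k$.
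\end{proof}

By Remark \ref{R:hyp}, the next statement contains \cite[Theorem 5.3]{KS}.

\begin{Theorem}\label{T:main}
Let $H\in(0,1)$, assume \eqref{div} and \eqref{power}, and let $\hat\lambda_N$ be strongly consistent, as it is under \eqref{order}. Then, almost surely,
\[
\lim_{N\to\infty}\tilde\lambda_N=\lambda\qquad\text{and}\qquad\lim_{N\to\infty}\frac{\hat\lambda_N-\lambda}{\tilde\lambda_N-\lambda}=2H .
\]
\end{Theorem}

\begin{proof}
Fix an outcome for which $r_N:=G_N(\lambda)/D_N\to1$, $\hat\lambda_N\to\lambda$, and $\hat\lambda_N\neq\lambda$ for all $N$. Almost every outcome qualifies, by Proposition \ref{P:LLN} and Remark \ref{R:atoms}. By \eqref{F},
\begin{equation}\label{slope}
F_N'(\Lambda)=1-(1-2H)\,r_N\,\theta_N(\Lambda).
\end{equation}
Define $\Lambda_0\in(0,\lambda)$ by $(\lambda/\Lambda_0)^{2H}=1+H$. Lemma \ref{L:ratio} gives $0<\theta_N\le1+H$ on $[\Lambda_0,\infty)$. Since $(1-2H)^+(1+H)<1-H$, for all large $N$ we have
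\[
F_N'\ge H\quad\text{on the whole half-line }[\Lambda_0,\infty).
\]
Moreover $F_N(\lambda)=\lambda-\hat\lambda_N\to0$, so $F_N(\Lambda_0)\le F_N(\lambda)-H(\lambda-\Lambda_0)<0$ for large $N$. Then $F_N$ has exactly one zero on this half-line. It is the largest positive zero, and so it equals $\tilde\lambda_N$. By the mean value theorem,
\[
\hat\lambda_N-\lambda=F_N(\tilde\lambda_N)-F_N(\lambda)=F_N'(\Lambda_N)\,(\tilde\lambda_N-\lambda)
\]
for some $\Lambda_N$ between $\lambda$ and $\tilde\lambda_N$. Hence $0<|\tilde\lambda_N-\lambda|\le|\hat\lambda_N-\lambda|/H\to0$. It follows that $\Lambda_N\to\lambda$, so $\theta_N(\Lambda_N)\to1$ by Lemma \ref{L:ratio}, and $F_N'(\Lambda_N)\to2H$ by \eqref{slope}.
\end{proof}

\begin{Remark}\label{R:nopower}
Proposition \ref{P:LLN} remains true without \eqref{power}, and hence so does Theorem \ref{T:main} for any strongly consistent $\hat\lambda_N$. Power growth served only to sum $\var(w_k\xi_k)/S_k^2$, and Proposition \ref{P:var} can replace it. Indeed, $q(\mu_k)\le c\,\mu_k^{1+H}$ and $w_k\le\lambda^{-2}\mu_k^{2-2H}$, so $\var\xi_k\le c\,\mu_k^{H-1}\le c\,w_k^{-1/2}$. Therefore
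\[
\sum_{k\ge2}\frac{\var(w_k\xi_k)}{S_k^2}\le c\sum_{k\ge2}\frac{w_k}{S_k^{3/2}}\le c\int_{S_1}^\infty u^{-3/2}\dd u<\infty .
\]
\end{Remark}

\subsection{Example}
Take the equation of \cite[Section 5.3]{KS},
\[
\mathrm{d}u=(\lambda_1\nabla^2u-\lambda_2u)\dd t+\mathrm{d}B^H,\qquad u(0)=0,
\]
on a smooth bounded domain in $\R^d$, with Dirichlet boundary conditions, $\lambda_1>0$ and $\lambda_2\ge0$. If $\lambda_1$ is the unknown parameter, then $M_1=M=2/d$, and both estimators are strongly consistent for all $d$ and $H$. If $\lambda_2>0$ is the unknown parameter, then $M_1=0$ and $M=2/d$. Both estimators are then strongly consistent when $H<1/2$ and $d>2$, and when $H\ge1/2$ and $d\ge4H$. For $d<4H$ the theoretical LSE of $\lambda_2$ is inconsistent.

\section{Conclusions}\label{S:concl}

The passage from the theoretical to the pathwise LSE rests on the independence of the modes and on the function $g$. This function gives both the derivative of the correction $\Delta$ and, to leading order, the mean of $\int_0^Tx_k^2\dd t$. That is why the slope of $F_N$ at $\lambda$ tends to $1-(1-2H)=2H$. Correlations in time are needed only for the consistency and speed of the theoretical LSE, and for the extension in Remark \ref{R:nopower}.

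\appendix

\section{Covariance of the stationary process}

Formula \eqref{rho} below appears in \cite[(2.6)]{GS}, and the limit is the leading term of \cite[Theorem 2.3]{CKM}. Both have short proofs.

\begin{Lemma}\label{L:cov}
The covariance $\rho$ of the process \eqref{y} is continuous, $\rho(0)>0$, and $t^{2-2H}\rho(t)\to H(2H-1)$ as $t\to\infty$.
\end{Lemma}

\begin{proof}
Let $U,U'$ be independent standard exponential variables, and let $L$ have the Laplace density $\frac12\e^{-|u|}$. The covariance of two increments of $W$ gives
\[
2\rho(t)=\E\big[\,|t+U'|^{2H}+|t-U|^{2H}-|t-U+U'|^{2H}\big]-|t|^{2H}.
\]
The law of $L$ is both the law of $U'-U$ and the equal mixture of the laws of $U'$ and $-U$. Therefore
\begin{equation}\label{rho}
2\rho(t)=\E|t+L|^{2H}-|t|^{2H},
\end{equation}
which proves the first two claims. The function $\phi(u)=(|1+u|^{2H}-1-2Hu)/u^2$ is bounded on $\R\setminus\{0\}$ and tends to $H(2H-1)$ as $u\to0$. Since $\E L=0$ and $\E L^2=2$, dominated convergence yields
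\[
t^{2-2H}\rho(t)=\tfrac12\E\big[L^2\phi(L/t)\big]\longrightarrow H(2H-1).\qedhere
\]
\end{proof}

\end{document}
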